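\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{A Classification of Exponential Families with a Natural Bregman Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bregman divergence is natural for a noise model if the derivative of the mutual information is a Bayesian risk under that divergence. Natural divergences are known for Gaussian, Poisson, binomial and negative binomial noise. In the last two cases the estimator observes a companion channel. This paper determines all natural divergences for scalar steep exponential families whose mean is the input, allowing any smooth dependence on the noise parameter and any companion channel with a common support. Exactly two classes occur: families with a quadratic variance function, and first-passage families of Brownian motion and of the Poisson process. This gives new I-MMSE type relations for gamma, hyperbolic secant, inverse Gaussian and generalized Poisson noise. The proof rests on a transform that turns identities valid for all priors into identities between Hellinger transforms. The same transform shows, in every dimension, that the canonical Bregman risk is a difference quotient of mutual informations exactly for the simple quadratic families.
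\end{abstract}

\section{Introduction}

Identities between information and estimation explain why a particular loss belongs to a particular noise model. The known identities form three groups. In the first, the derivative of the mutual information is the risk of estimating the input from the output under a \emph{Bregman divergence} (BD). This holds for Gaussian noise \cite{GSV05} and Poisson noise \cite{GSV08,AW}. The second group consists of binomial and negative binomial noise \cite{TGP}, where the estimator observes a companion channel of order $n-1$ or $n+1$; see also \cite{Guo}. The third group covers L\'evy channels \cite{JVW17}, semi-martingale channels \cite{JVW18} and Poissonized discrete channels \cite{GW}. There the estimator must in general reconstruct a whole collection of functions of the input, one for each jump size or output letter. Formulas for a different channel with a gamma target appear in \cite{AS}.

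Dytso, Fau\ss{} and Poor \cite{DFP} collected the first two groups in a table of four \emph{natural} BDs, from which they drew the test cases for their Cram\'er--Rao bound. This paper asks whether that table is complete. It is not, and we determine the full list for exponential families.

There are two obstacles. A converse must exclude every companion channel, although nothing is known about its form. Moreover, the incremental-channel argument of \cite{GSV05,GSV08} requires degraded channels, and one of the new relations holds for channels that are not degraded.

The results are organized as follows:
\begin{itemize}
\item Section~\ref{sec:def} states the classification, Theorem~\ref{thm:main}.
\item Section~\ref{sec:hel} represents mutual information and Bregman risk through Hellinger transforms, for arbitrary channels.
\item Sections~\ref{sec:Q} and~\ref{sec:P} establish the relations for the two classes. Section~\ref{sec:Q} also gives a finite-difference relation for vector inputs.
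\item Section~\ref{sec:conv} proves that there are no other cases.
\item Section~\ref{sec:app} specializes the result to input scaling and to L\'evy channels, and examines the non-degraded example.
\end{itemize}

\paragraph*{Notation} A dot denotes differentiation in the noise parameter $t$. Constants count as affine functions, and quadratic means of degree at most two. The symbol $\propto$ denotes equality up to a nonzero constant factor. For a signed measure $\sigma$ we write $\sigma(f)=\int f\dd\sigma$.

\section{Natural Bregman Divergences and Exponential Noise}
\label{sec:def}

Inputs take values in an open interval $\Omega$, and priors have finite support. A \emph{channel} is a family $(w_u)_{u\in\Omega}$ of strictly positive probability densities on an arbitrary $\sigma$-finite measure space. We name a channel by its output. A family of channels $(Z_t)$ is \emph{continuous} if, for each prior, the law of the posterior is weakly continuous in $t$.

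\begin{definition} \emph{(Bregman Risk.)} For a smooth function $\phi$, let
\[
\ell_\phi(u,v)=\phi(u)-\phi(v)-(u-v)\phi'(v),\qquad
R_\phi(X|Z)=\E\big[\ell_\phi(X,\E[X|Z])\big].
\]
\end{definition}
For convex $\phi$, this is the smallest risk of any estimator based on $Z$ \cite{BGW}.

\begin{definition} \emph{(Natural BD.)} Let $\phi_t(u)$ be smooth in $(t,u)$, with $\phi_t''>0$. The BDs $\ell_{\phi_t}$ are \emph{natural} for the channels $(Y_t)$ if there is a continuous family of \emph{companion channels} $(Z_t)$ such that
\begin{equation}
\frac{\mathrm d}{\mathrm dt}I(X;Y_t)=R_{\phi_t}(X|Z_t)\qquad\text{for all $t$ and all priors.}
\label{eq:rel}
\end{equation}
\end{definition}

A natural exponential family consists of the laws $e^{\theta y-\psi(\theta)}\mu(\mathrm dy)$, where $\theta$ ranges over the interior $\Theta$ of $\{\psi<\infty\}$. Its mean domain is $\mathcal M=\psi'(\Theta)$, and $\theta(u)$ denotes the parameter with mean $u$. The variance function $V=1/\theta'$ is positive and real-analytic on $\mathcal M$. The Legendre transform $\psi^*$ has second derivative $1/V$ and generates the \emph{canonical} BD of the family \cite{BMDG}. The family is \emph{steep} if $|\psi'|\to\infty$ at each finite endpoint of $\Theta$. All regular families are steep.

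\begin{definition} \emph{(Exponential Noise Model.)} For $t$ in an open interval, and given $X=u$, the output $Y_t$ follows the member with mean $u$ of a steep natural exponential family with variance function $V_t$. The map $(t,u)\mapsto V_t(u)$ is smooth.
\end{definition}

An affine change of the output brings every model whose mean is a nonconstant affine function of $X$ into this form. Scaling the input by $a$ gives the variance function $V(au)/a^2$. The L\'evy channels of \cite{JVW17} have $V_t=V/t$.

\begin{theorem}\label{thm:main} \emph{(Classification.)} An exponential noise model has natural BDs if and only if, for every $t$, one has $\dot V_t<0$ on $\Omega$ and the pair $(V,\dot V)=(V_t,\dot V_t)$ is of one of the following types.
\begin{itemize}
\item Type Q (quadratic): $V(u)=v_0+v_1u+v_2u^2$, and $\dot V$ is affine.
\item Type P (first passage): after a common affine change of input and output, $\mathcal M=(0,\infty)$ and
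\begin{equation}
V(u)=\frac{u(u+\epsilon)^2}{\kappa+\gamma(u+\epsilon)},\qquad
\partial_t\frac1{V_t(u)}\propto\frac{1}{u(u+\epsilon)^2},
\label{eq:P}
\end{equation}
where $\epsilon\in\{0,1\}$, $\kappa>0$ and $\gamma\ge0$.
\end{itemize}
The BD is unique and is given by $\phi_t''=\partial_t(1/V_t)$. The companion is unique in the sense that the law of its posterior is determined for each prior. For type Q it is the exponential family with variance function $V/(1+v_2)$, read as no observation if $v_2=-1$. For type P it is the channel \eqref{eq:comp} below.
\end{theorem}

The quadratic families are the six families of Morris \cite{Morris}. For $\gamma=0$, type P consists of two of the cubic families of Letac and Mora \cite{LM}. If $\epsilon=0$, then $\kappa Y$ is inverse Gaussian: it is the time at which a Brownian motion with drift $1/X$ reaches the level $\kappa$. If $\epsilon=1$, then $\kappa Y$ is generalized Poisson: it counts the points of a Poisson process $N$ of rate $X/(1+X)$ before $s-N_s$ reaches $\kappa$. The families with $\gamma>0$ are mixtures over the level. Table~\ref{tab} lists the main instances.

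\begin{table}[h]
\centering
\caption{Natural Bregman divergences. In the first six rows, $Y$ has mean $aX$ and $a\frac{\mathrm d}{\mathrm da}I(X;Y)=R_\phi(aX|Z)$. In the last two, $Y$ has mean $X$ and $\frac{\mathrm d}{\mathrm dt}I(X;Y)=R_\phi(X|Z)$. The first four rows form the table of \cite{DFP}.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Noise & Variance at mean $u$ & $\phi(u)$ & Companion $Z$\\
\midrule
Gaussian & $1$ & $u^2$ & $Y$\\
Poisson & $u$ & $u\log u$ & $Y$\\
Binomial & $u(1-u)/n$ & $nu\log\frac{u}{1-u}$ & order $n-1$\\
Negative binomial & $u(1+u)/n$ & $nu\log\frac{u}{1+u}$ & order $n+1$\\
\midrule
Gamma (shifted) & $(1+u)^2/n$ & $n/(1+u)$ & order $n+1$\\
Hyperbolic secant & $(1+u^2)/n$ & $nu\arctan u$ & order $n+1$\\
Inverse Gaussian & $u^3/t$ & $1/(2u)$ & \eqref{eq:comp} with $\epsilon=0$\\
Generalized Poisson & $u(1+u)^2/t$ & $u\log\frac{u}{1+u}$ & \eqref{eq:comp} with $\epsilon=1$\\
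\bottomrule
\end{tabular}
\end{table}

\section{A Hellinger Representation of Bregman Risk}
\label{sec:hel}

Let $\alpha=\sum_{i=1}^k\alpha_i\delta_{u_i}$ be a probability measure with $k\ge2$ distinct atoms in $\Omega$. Write
\[
\av f=\sum_i\alpha_if(u_i),\qquad \G(f)=\exp\av{\log f}
\]
for the arithmetic and geometric means. For complex $f$, any logarithm that is continuous on the convex hull of the atoms may be used. The \emph{Hellinger transform} of a channel $Z$ is
\[
H_Z(\alpha)=\int\prod_iw_{u_i}^{\alpha_i}.
\]
It is a Laplace transform of the vector of log-likelihood ratios. It determines the laws of the posteriors, and a family $(Z_t)$ is continuous if and only if every $H_{Z_t}(\alpha)$ is continuous in $t$ \cite{Strasser}.

\subsection{The Multiplier of a Bregman Divergence}

Give negative numbers the argument $\pi$, and define
\begin{equation}
M_\phi(\alpha)=\frac1\pi\int\phi''(c)\,\im\prod_i(c-u_i)^{\alpha_i}\dd c .
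\label{eq:M}
\end{equation}
The imaginary part equals $\prod_i|c-u_i|^{\alpha_i}\sin(\pi\sum_{u_i>c}\alpha_i)$. It vanishes outside the hull of the atoms and is positive almost everywhere inside. Thus $M_\phi>0$ when $\phi''>0$.

\begin{lem}\label{lem:M} \emph{(Basic Multipliers.)} If $L$ is a real or complex affine function without zeros on the hull of the atoms, then
\begin{equation}
M_{L\log L}=\av L-\G(L).\label{eq:ML}
\end{equation}
If $K,L$ are positive affine functions and $\rho=K/L$, then
\begin{equation}
M_{K\log\rho}=\G(L)\big(\av\rho-\G(\rho)\big),\qquad
M_{K^2/L}=\G(L)\big(\av{\rho^2}-\av\rho^2\big).\label{eq:MK}
\end{equation}
\end{lem}
\begin{IEEEproof}
Both sides of \eqref{eq:ML} are homogeneous in $L$ and vanish for constant $L$, so let $L=u-b$. The function $P(c)=\prod_i(c-u_i)^{\alpha_i}$ is holomorphic off the hull, and $P(c)=c-\av u+O(1/c)$ at infinity. Cauchy's formula gives
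\[
P(b)-b+\av u=\frac1\pi\int\frac{\im P(c+i0)}{c-b}\dd c .
\]
Since $P(b)=-\G(L)$, this is \eqref{eq:ML}. Now replace $L$ by $L+sK$ and differentiate at $s=0$. The first derivative gives $M_{K\log L}=\av K-\G(L)\av\rho$, and subtracting it from $M_{K\log K}$ yields the first formula in \eqref{eq:MK}. The second derivative yields the other.
\end{IEEEproof}

\subsection{The Transfer Principle}

\begin{theorem}\label{thm:T} \emph{(Transfer Principle.)} A linear identity between mutual informations and Bregman risks holds for all priors if and only if it holds for all $\alpha$ after the substitutions
\[
I(X;Y)\mapsto1-H_Y(\alpha),\qquad R_\phi(X|Z)\mapsto M_\phi(\alpha)H_Z(\alpha).
\]
The identity may contain integrals $\int_s^tR_{\phi_\tau}(X|Z_\tau)\dd\tau$, with $\phi_\tau$ jointly smooth and $(Z_\tau)$ continuous.
\end{theorem}
\begin{IEEEproof}
For $p\in[0,\infty)^k$, put $|p|=\sum_ip_i$ and
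\[
h(p)=\sum_ip_i\log\frac{|p|}{p_i},\qquad
J_\phi(p)=\sum_ip_i\phi(u_i)-|p|\,\phi\Big(\frac{\sum_ip_iu_i}{|p|}\Big).
\]
Both are homogeneous of degree one. For such a function $F$, let $F^Z(p)=\int F(p_1w_{u_1},\dots,p_kw_{u_k})$. If $p$ is the prior, then $I(X;Z)=h-h^Z$ and $R_\phi(X|Z)=J_\phi^Z$. Define
\[
\mathcal TF=\frac{(-1)^k}{(k-2)!}\,\E\big[(\partial_1\cdots\partial_kF)(D)\big],\qquad
D\sim\mathrm{Dirichlet}(1-\alpha_1,\dots,1-\alpha_k).
\]
Since $\partial_1\cdots\partial_kh=(-1)^k(k-2)!\,|p|^{1-k}$, we have $\mathcal Th=1$.

\emph{Channels act by multiplication.} If $g$ is homogeneous of degree $1-k$, the substitution $p_i=D_i/D_k$ gives
\begin{equation}
\E[g(D)]=c_\alpha\int_{(0,\infty)^{k-1}}g(p_1,\dots,p_{k-1},1)\prod_{i<k}p_i^{-\alpha_i}\dd p
\label{eq:mellin}
\end{equation}
with a constant $c_\alpha>0$. Rescaling the variables shows that, for positive numbers $\lambda_i$,
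\begin{equation}
\mathcal T\big[F(\lambda_1p_1,\dots,\lambda_kp_k)\big]=\Big(\prod_i\lambda_i^{\alpha_i}\Big)\mathcal TF .
\label{eq:scale}
\end{equation}
For $F=h$ and $F=J_\phi$, the mixed derivatives of $F(p_1w_{u_1},\dots,p_kw_{u_k})$ in distinct variables are bounded by a constant times $\sum_iw_{u_i}$, locally uniformly in $p\in(0,\infty)^k$. Also, $\partial_1\cdots\partial_kF$ is bounded on the simplex. We may therefore differentiate under the integral and apply Fubini's theorem, obtaining $\mathcal TF^Z=H_Z\,\mathcal TF$. These bounds are uniform for $\tau$ in a compact interval, so integrals in $\tau$ are covered as well.

\emph{The multiplier.} For positive numbers $L_i$,
\[
\sum_ip_iL_i\log\frac{L_i|p|}{\sum_jp_jL_j}
=\frac{\mathrm d}{\mathrm ds}h\big((p_ie^{sL_i})_i\big)\Big|_{s=0}-h\big((p_iL_i)_i\big).
\]
By \eqref{eq:scale},
\begin{equation}
\mathcal T\Big[\sum_ip_iL_i\log\frac{L_i|p|}{\sum_jp_jL_j}\Big]=\sum_i\alpha_iL_i-\prod_iL_i^{\alpha_i}.
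\label{eq:TL}
\end{equation}
Comparison with \eqref{eq:ML} shows that $\mathcal TJ_\phi=M_\phi$ when $\phi''=1/(u-b)$ and $b<\min_iu_i$. Expanding as $b\to-\infty$ shows that the closed span of these functions, in the $C^k$ norm on the hull, contains all polynomials. Hence $\mathcal TJ_\phi=M_\phi$ for every smooth $\phi$. This proves the ``only if'' part.

\emph{Injectivity.} Let $F$ be the difference of the two sides of the identity, and suppose that all its transforms vanish. By \eqref{eq:mellin} and uniqueness of Mellin transforms, $\partial_1\cdots\partial_kF=0$. The function $F$ is continuous on $[0,\infty)^k$ and vanishes at point masses. By induction on $k$, it vanishes whenever some $p_i=0$. Integrating the mixed derivative over $\prod_i[\eta,p_i]$ and letting $\eta\downarrow0$ gives $F(p)=0$.
\end{IEEEproof}

\begin{remark} The rescaling rule is a classical property of Dirichlet averages \cite{Carlson}, and kernels like that in \eqref{eq:M} occur in the theory of Dirichlet means \cite{CR}. For binary inputs, representations of divergences as weighted integrals of Bayesian risks are well known \cite{RW}.
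\end{remark}

\subsection{Specialization to Exponential Noise}

Fix $t$, write $H=H_{Y_t}$, and define $u_*$ by $\theta(u_*)=\av\theta$. Then
\begin{equation}
\log H=\psi(\av\theta)-\av{\psi(\theta)}=-\min_v\av{\ell_{\psi^*}(v,\cdot)},
\label{eq:H}
\end{equation}
and the minimum is attained at $v=u_*$. Let $\chi''=\partial_t(1/V_t)$. Differentiating the minimum gives
\begin{equation}
-\dot H=HE,\qquad E=\av{\ell_\chi(u_*,\cdot)}=\sum_i\alpha_i\int_{u_*}^{u_i}(s-u_*)\chi''(s)\dd s .
\label{eq:E}
\end{equation}
The right side of \eqref{eq:rel} is continuous in $t$, so \eqref{eq:rel} is equivalent to its integrated form. By Theorem~\ref{thm:T}, it is equivalent to
\begin{equation}
H_{Z_t}=\frac{HE}{M_{\phi_t}}\qquad\text{for all $t$ and all $\alpha$.}
\label{eq:crit}
\end{equation}
The quotient is automatically continuous in $t$, and it determines the companion once $\phi_t$ is known. To prove Theorem~\ref{thm:main}, it remains to decide at a fixed $t$ when this quotient is the Hellinger transform of a channel.

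\section{The Quadratic Case}
\label{sec:Q}

The last expression in \eqref{eq:H} defines $H$ for any function $V$ that is smooth and positive on the hull of the atoms, with $(\psi^*)''=1/V$.

\begin{lem}\label{lem:Q} If $V(u)=v_0+v_1u+v_2u^2$ is positive on the hull, then
\begin{equation}
M_{\psi^*}=\frac{H^{-v_2}-1}{v_2},\label{eq:master}
\end{equation}
where the right side means $-\log H$ if $v_2=0$.
\end{lem}
\begin{IEEEproof}
Both sides are continuous in the coefficients. We may therefore assume $V=v_2(u-b_1)(u-b_2)$, with $v_2\neq0$ and distinct, possibly complex, roots. We have
\[
-\log H=\sum_i\alpha_i\int_{u_*}^{u_i}\frac{s-u_*}{V(s)}\dd s,\qquad
\sum_i\alpha_i\int_{u_*}^{u_i}\frac{\mathrm ds}{V(s)}=0 .
\]
The second identity allows the numerator $s-u_*$ to be replaced by $s-b_1$ or by $s-b_2$. Integrating gives $\G(u-b_j)=(u_*-b_j)H^{-v_2}$ for $j=1,2$. Partial fractions and \eqref{eq:ML} now give
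\[
v_2M_{\psi^*}=\frac{(b_2-b_1)-\G(u-b_1)+\G(u-b_2)}{b_1-b_2}=H^{-v_2}-1 .
\]
\end{IEEEproof}

\begin{prop} \emph{(Companion for Type Q.)} For type Q, identity \eqref{eq:crit} holds with $\phi=\chi$ and the companion described in Theorem~\ref{thm:main}.
\end{prop}
\begin{IEEEproof}
The quadratics $V+s\dot V$ share the coefficient $v_2$. Differentiating \eqref{eq:master} at $s=0$ gives $M_\chi=H^{-v_2}E$. Hence $HE/M_\chi=H^{1+v_2}$, which by \eqref{eq:H} is the transform for the variance function $V/(1+v_2)$.

This channel exists by the classification in \cite{Morris}. If $v_2\ge0$, the family is infinitely divisible, so every positive multiple of $V$ is a variance function. If $v_2<0$, the family is an affine image of a binomial family with $n=-1/v_2$ trials, and $H^{1+v_2}$ corresponds to $n-1$ trials.
\end{IEEEproof}

Without differentiation, \eqref{eq:master} gives an exact formula for the canonical risk, in which the estimator observes the original channel. This formula extends to vector inputs. Consider a natural exponential family on $\R^d$ with covariance function $V$, and let $\Omega$ be a convex open subset of its mean domain. Let $Y_t$ be the channel with cumulant function $t\psi(\cdot/t)$, when it exists, so that it has mean $X$ and covariance $V(X)/t$. For integer $t$ it is the average of $t$ observations. Let $Y_0$ be constant.

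\begin{theorem}\label{thm:vec} \emph{(Finite-Difference Relation.)} Let $v\ne0$, and suppose that $Y_t$ and $Y_{t-v}$ exist. Then
\begin{equation}
R_{\psi^*}(X|Y_t)=\frac{I(X;Y_t)-I(X;Y_{t-v})}{v}\qquad\text{for all priors}
\label{eq:fd}
\end{equation}
if and only if $V(u)-v\,uu^T$ is affine in $u$.
\end{theorem}
\begin{IEEEproof} The proof is given in the Appendix. \end{IEEEproof}

These are the simple quadratic families of Casalis \cite{Casalis} with $v\neq0$. For categorical observations $v=-1$, and \eqref{eq:fd} is the chain rule. The Gaussian and Poisson relations are the limiting case $v=0$. For exponential observations $v=1$, so the Itakura--Saito risk after $n$ observations equals the information supplied by the $n$-th observation.

\section{The First-Passage Case}
\label{sec:P}

\begin{prop} \emph{(Companion for Type P.)} For type P, the quotient $HE/M_\chi$ is the Hellinger transform of a channel with output in $\R^2$.
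\end{prop}
\begin{IEEEproof}
Put $C(u)=u(u+\epsilon)^2$, $r(u)=\kappa+\gamma(u+\epsilon)$ and $z=1/(u+\epsilon)$. A subscript $*$ denotes evaluation at $u_*$. The quotient is unchanged when $\chi$ is scaled, so let $\chi''=1/C$. Thus $\chi=1/(2u)$ if $\epsilon=0$, and $\chi=u\log\frac u{u+1}$ if $\epsilon=1$.

We have $\theta'=r/C$ and $z'=-u/C$. Integrating $\frac{\mathrm d}{\mathrm du}\psi(\theta(u))=ur/C$ gives $e^{\psi(\theta)}\propto e^{-\kappa z}z^{-\gamma}$. Inserting the identity $r(0)(s-u_*)=r(u_*)s-u_*r(s)$ into \eqref{eq:E} gives $E=(z_*-\av z)\,r(u_*)/r(0)$. Therefore
\begin{equation}
\frac{HE}{M_\chi}=\G(A)\,B(z_*)\,K,\label{eq:ABK}
\end{equation}
where
\[
A(u)=e^{\kappa z}z^{\gamma+1},\qquad
B(z)=e^{-\kappa z}z^{-\gamma}\,\frac{\kappa+\gamma/z}{\kappa+\gamma\epsilon},\qquad
K=\frac{z_*-\av z}{\G(z)M_\chi}.
\]
By the gamma integral, $B(z)$ is a positive mixture of the functions $e^{-bz}$, $b\ge\kappa$.

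For a function $\nu$ specified below, call a quantity \emph{representable} if it has the form $\int e^{y\av\theta+s\av\nu}m(\mathrm dy,\mathrm ds)$, with a positive measure $m$ that does not depend on $\alpha$. Products and positive mixtures of representable quantities are representable. We show that $e^{-bz_*}$, for $b>0$, and $K$ are representable.

\emph{The case $\epsilon=0$.} Let $\nu=z+\gamma/\kappa$. Up to an additive constant, $\theta=-\kappa\nu^2/2$, so $\nu_*^2=\av{\nu^2}$. The formula
\[
e^{-b\nu_*}=\int_0^\infty e^{-y\av{\nu^2}/2}\,\frac{b\,e^{-b^2/(2y)}}{\sqrt{2\pi y^3}}\dd y
\]
shows that $e^{-b\nu_*}$ and $e^{-bz_*}$ are representable. By \eqref{eq:MK}, $\G(z)M_\chi=\frac12(\nu_*^2-\av\nu^2)$. Hence
\[
K=\frac2{\nu_*+\av\nu}=2\int_0^\infty e^{-s\nu_*-s\av\nu}\dd s
\]
is representable.

\emph{The case $\epsilon=1$.} Let $\nu=\frac{\kappa}{\kappa+\gamma}(1-z)\in(0,1)$. Up to an additive constant, $\theta=(\kappa+\gamma)(\log\nu-\nu)$. Thus $x=\G(\nu e^{-\nu})=\nu_*e^{-\nu_*}$ is representable. Lagrange's series
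\[
e^{b\nu_*}=\sum_{j\ge0}\frac{b(b+j)^{j-1}}{j!}\,x^j
\]
shows that $e^{b\nu_*}$ and $e^{-bz_*}$ are representable for $b>0$. Jensen's inequality gives $\Delta=\av\nu-\nu_*>0$, and $\G(\nu)=\nu_*e^\Delta$. By \eqref{eq:MK},
\[
K=\frac{\av\nu-\nu_*}{\av\nu-\G(\nu)}=\frac1{1-q},\qquad
q=\nu_*\frac{e^\Delta-1}{\Delta}=x\int_0^1e^{s\av\nu+(1-s)\nu_*}\dd s .
\]
Since $K>0$, we have $0<q<1$. As in the Pollaczek--Khinchine formula, the expansion $K=\sum_jq^j$ shows that $K$ is representable.

In both cases, let $m$ represent $B(z_*)K$. The expansions remain valid for $\alpha=\delta_u$, with $K=1/\nu$ and $K=1/(1-\nu)$, respectively. Substitution then gives $A(u)B(z)K=1$. Consequently,
\begin{equation}
P_{Z|X=u}(\mathrm dy,\mathrm ds)=A(u)\,e^{y\theta(u)+s\nu(u)}\,m(\mathrm dy,\mathrm ds)
\label{eq:comp}
\end{equation}
is a channel, and its Hellinger transform is \eqref{eq:ABK}.
\end{IEEEproof}

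The same expansions show that $e^{-\kappa z}z^{-\gamma}$ is a Laplace transform in $\theta$. Hence every variance function in \eqref{eq:P} does occur.

\begin{remark} Let $T_b$ be the time at which a Brownian motion with drift $1/X$ reaches $b$. Given $X$, let $S$ be an independent exponential variable with mean $X/2$. For $\epsilon=\gamma=0$, the construction reads
\[
\frac{\mathrm d}{\mathrm db}I(X;T_b)=\E\Big[\frac{(X-\hat X)^2}{2X\hat X^2}\Big],\qquad \hat X=\E[X\,|\,S,T_{b+S}].
\]
This can be viewed as a first-passage form of Duncan's theorem \cite{Duncan}.
\end{remark}

\section{The Converse}
\label{sec:conv}

Throughout this section, $t$ is fixed and \eqref{eq:crit} holds for some $\phi$ and some channel $Z$. The first step restricts the algebraic form of $V$. The second uses the positivity of the companion's densities.

\subsection{An Algebraic Restriction}

\begin{lem}\label{lem:alg} One has $\phi''=\chi''$, and hence $\dot V=-\phi''V^2<0$. Moreover, either the pair $(V,\dot V)$ is of type Q, or
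\begin{equation}
\phi''=1/C,\qquad V=C/r,\label{eq:cubic}
\end{equation}
where $C$ is a polynomial of degree at most three and $r$ is affine.
\end{lem}
\begin{IEEEproof}
Fix a finite set $S\subset\Omega$ and $u\in S$. Let $\sigma$ be a signed measure on $S$ with total mass zero that is positive off $u$. We expand \eqref{eq:crit} at $\alpha=\delta_u+\eta\sigma$ as $\eta\downarrow0$.

The product in \eqref{eq:M} equals $(c-u)e^{\eta g_\sigma(c)}$, where $g_\sigma(c)=\int\log(c-v)\,\sigma(\mathrm dv)$. This function has only logarithmic singularities, and $\im g_\sigma(c)=\pi\sigma((c,\infty))$. Therefore
\[
M_\phi=\eta\,\sigma(\ell_\phi(u,\cdot))+\eta^2Q_u(\sigma)+O(\eta^3),\qquad
Q_u(\sigma)=\frac1{2\pi}\int\phi''(c)(c-u)\im\big(g_\sigma(c)^2\big)\dd c .
\]
The key point is that the quadratic form $Q_u$ is \emph{affine in $u$}.

Next, $u_*=u+\eta V(u)\sigma(\theta)+O(\eta^2)$ and $E=\ell_\chi(u_*,u)+\eta\,\sigma(\ell_\chi(u_*,\cdot))$. Since the densities are positive, $H$ and $H_Z$ tend to one. The terms of first order in \eqref{eq:crit} thus give $\ell_\phi=\ell_\chi$, that is, $\phi''=\chi''$. Put $F(s)=s\phi'(s)-\phi(s)$, so that $\sigma(\ell_\phi(v,\cdot))=\sigma(F)-v\sigma(\phi')$. Then
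\[
E=\eta\,\sigma(\ell_\phi(u,\cdot))+\eta^2E_u(\sigma)+O(\eta^3),\qquad
E_u(\sigma)=-\tfrac12\dot V(u)\sigma(\theta)^2-V(u)\sigma(\theta)\sigma(\phi').
\]

By convexity in $\eta$ and monotone convergence, the right derivative of $H_Z$ at $\eta=0$ is $-\sum_{v\ne u}\sigma(\{v\})D(w_u\|w_v)$, where $D$ is relative entropy. It is finite because $H_Z=HE/M_\phi=1+O(\eta)$. Hence $H_Z/H=1+\eta\lambda(\sigma)+o(\eta)$ for a linear form $\lambda$. The terms of second order give
\[
E_u(\sigma)-Q_u(\sigma)=\lambda(\sigma)\big(\sigma(F)-u\sigma(\phi')\big).
\]
This polynomial identity holds on an open cone, and therefore for all $\sigma$ on $S$ with mass zero. Since $S$ is arbitrary, for every $u$ and every finitely supported $\sigma$ of mass zero,
\begin{equation}
\sigma(F)=u\sigma(\phi')\quad\Longrightarrow\quad E_u(\sigma)=Q_u(\sigma).\label{eq:key}
\end{equation}

Suppose that $1,\theta,\phi',F$ are linearly independent. Choose finitely supported measures $\sigma_1,\sigma_2,\sigma_3$ of mass zero that are dual to $\theta,\phi',F$. Applying \eqref{eq:key} to $s\sigma_1+\sigma_2+u\sigma_3$ gives
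\[
-\tfrac12\dot V(u)s^2-V(u)s=Q_u(s\sigma_1+\sigma_2+u\sigma_3).
\]
The coefficient of $s^2$ shows that $\dot V$ is affine, and that of $s$ shows that $V$ is quadratic. This is type Q.

The functions $1,\phi',F$ are always independent, since $F'=u\phi''$. In the remaining case, therefore, $\theta=a_0+a_1\phi'+a_2F$. This means $1/V=r\phi''$ with $r=a_1+a_2u$. Choose $\sigma_2,\sigma_3$ of mass zero dual to $\phi',F$, and take $\sigma=\sigma_2+u\sigma_3$. Then $\sigma(\theta)=r(u)$, and \eqref{eq:key} becomes
\[
-\frac1{2\phi''(u)}=Q_u(\sigma_2+u\sigma_3).
\]
The right side is a polynomial of degree at most three.
\end{IEEEproof}

\subsection{Restrictions from Positivity}

We use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point \cite[Ch.~II]{Widder}. It has the following consequence.

\begin{lem}\label{lem:landau} \emph{(Landau.)} Let $\Lambda(\zeta)=\int e^{\zeta y}m(\mathrm dy)$ with $m\ge0$. If $f$ is real-analytic on an open interval $J$ and $\Lambda=f$ on a nonempty open subinterval, then $\Lambda=f$ on $J$. In particular, $f$ extends holomorphically to the strip $\re\zeta\in J$ and is bounded on each vertical line in it.
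\end{lem}

\begin{prop}\label{prop:pos} If \eqref{eq:cubic} holds, then $(V,\dot V)$ is of type Q or of type P.
\end{prop}
\begin{IEEEproof}
Write $C\propto L_1L_2L_3$ with affine factors, which may be constant or complex. We begin with two observations.

(a) \emph{If $r$ is proportional to no factor of $C$, then $r$ and $C$ have no zeros in $\mathcal M$, and every finite endpoint of $\mathcal M$ is a zero of $C$.} Indeed, $rV=C$ on $\mathcal M$ by analyticity, $V$ is positive there, and $r,C$ have no common zero. By steepness, $\theta$ is unbounded at a finite endpoint, so $\theta'=r/C$ has a pole there.

(b) Fix three atoms and let their weights range over the plane $\sum_i\alpha_i=1$. On this plane $H_Z$ is a Laplace transform, so the set where it is finite is convex. Consider a line $\av\theta=\text{const}$ that meets the open triangle of positive weights, with an affine parameter $\zeta$. Along it, $u_*$ is fixed, and $\log H$ and $E$ are affine in $\zeta$. The function $E$ is not constant: $\ell_\phi(u_*,\cdot)$ is strictly convex as a function of $\theta$, because its slope $(u-u_*)/r(u)$ is strictly increasing. By \eqref{eq:crit}, \emph{$E/M_\phi$ agrees inside the triangle with a Laplace transform in $\zeta$}. In particular, $M_\phi$ cannot be bounded on vertical lines, since $E$ is not.

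\emph{Case 1: three pairwise non-proportional real factors.} Rescale them so that $L_1+L_2+L_3=0$. Then
\[
\Big(\sum_jL_j\log L_j\Big)''=-\frac{(L_1'L_2-L_1L_2')^2}{L_1L_2L_3}\propto\frac1C,
\]
and \eqref{eq:ML} gives
\begin{equation}
M_\phi\propto\G(L_1)+\G(L_2)+\G(L_3).\label{eq:three}
\end{equation}
Along the line, each term is a constant times $e^{c\zeta}$ with $c$ real. So $M_\phi$ is bounded on vertical lines, contradicting (b).

\emph{Case 2: a pair of non-real roots.} We can write $C\propto|L|^2\im L$, where $\re L$ and $\im L$ are independent affine functions and $\im L>0$ on $\Omega$. Let $\omega=\arg L\in(0,\pi)$. Formula \eqref{eq:three}, applied to $L$, $-\bar L$ and $-2i\im L$, gives
\[
M_\phi\propto\G(|L|)\big(\sin\av\omega-\G(\sin\omega)\big).
\]
Moreover, $\omega'\propto\im L/C$ and $(\log\sin\omega)'\propto\re L/C$. If $r\propto\im L$, then $\av\omega$ is constant along the line. Again $M_\phi$ is bounded on vertical lines, contradicting (b).

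Otherwise, $\theta$ is an affine function of $\xi=\log\sin\omega-\beta\omega$ for some real $\beta$, and (a) applies. Since $r$ and $\im L$ are not both constant, $\mathcal M$ has a finite endpoint, at which $\im L=0$. Replacing $L$ by $-\bar L$ if necessary, we may assume that $\omega\to0$, and so $\xi\to-\infty$, at this endpoint.

As $\xi$ is strictly concave in $\omega$, the pair $(x,y)=(\av\xi,\av\omega)$ gives coordinates on the plane. The point $u_*=u_*(x)$ is real-analytic for $x\in\xi(\mathcal M)$. When $s-u_*$ is written as a combination of $r(s)$ and $\im L(s)$, the coefficient of $\im L$ is nonzero, because $r(u_*)\ne0$. Hence \eqref{eq:E} and \eqref{eq:crit} give, inside the triangle,
\begin{equation}
H_Z=N(x)\,e^{cy}\,\frac{y-\omega(u_*(x))}{\sin y-e^{x+\beta y}},\label{eq:arcsine}
\end{equation}
where $c$ is a real constant and $N$ is real-analytic without zeros on $\xi(\mathcal M)$.

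The denominator is positive in the triangle by Jensen's inequality, and it increases as $x$ decreases. Lemma~\ref{lem:landau}, applied in $x$, extends \eqref{eq:arcsine} to all sufficiently negative $x$ and all $y$ near some $y_0\in(0,\pi)$. For sufficiently negative $x$, the denominator has exactly two zeros in $[-3\pi/2,y_0]$, both simple. One is $\omega(u_*(x))$, and it cancels. The other, $y_-(x)$, satisfies
\[
y_-(x)<-\pi,\qquad \lim_{x\to-\infty}y_-(x)=-\pi .
\]
By Lemma~\ref{lem:landau}, applied in $y$, the point $y_-(x)$ is the left endpoint of $\{y:H_Z(x,y)<\infty\}$. It is therefore a convex function of $x$. But a convex function with a finite limit at $-\infty$ is nondecreasing and cannot lie below that limit. So Case 2 is impossible.

\emph{Case 3: $C\propto L_1L_2^2$, with non-proportional factors.} Take $L_1,L_2>0$ on $\Omega$ and let $\rho=L_1/L_2$. If $r\propto L_2$, then $V\propto L_1L_2$ and $\dot V=-V/r\propto L_1$, which is type Q.

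Otherwise $r\propto\beta L_2-L_1$ for some real $\beta$, and $\theta$ is an affine function of $\rho-\beta\log\rho$. Put $\rho_*=\rho(u_*)$, and note that $\rho_*\ne\beta$ since $r(u_*)\neq0$. Parametrize the line by $\zeta=\av{\log\rho}-\log\rho_*$. Then $\av\rho=\rho_*+\beta\zeta$ and $\G(\rho)=\rho_*e^\zeta$. Also $E\propto\zeta$, since $\ell_\phi(u_*,\cdot)$ is a linear combination of $\rho-\rho_*$ and $\log(\rho/\rho_*)$. Because $\phi''\propto(L_1\log\rho)''$, formula \eqref{eq:MK} and (b) show that a constant multiple of
\[
f(\zeta)=\frac{\zeta}{\beta\zeta+\rho_*-\rho_*e^\zeta}=\Big(\beta-\rho_*\frac{e^\zeta-1}\zeta\Big)^{-1}
\]
agrees with a Laplace transform near a point $\zeta_0$ of the triangle.

Suppose that $\beta<\rho_*$. The function $1/f$ is decreasing, and it is negative for $\zeta\ge0$. Since $\zeta_0/f(\zeta_0)=\av\rho-\G(\rho)>0$, it follows that $\zeta_0<0$ and that $1/f<0$ on $[\zeta_0,\infty)$. By Lemma~\ref{lem:landau}, $f$ has no poles in $\re\zeta>\zeta_0$. However, $\beta\zeta+\rho_*-\rho_*e^\zeta$ has infinitely many zeros in this half-plane. For $\beta=0$ they are the multiples of $2\pi i$. For $\beta\ne0$, Hadamard's factorization theorem gives infinitely many zeros, and along them $\rho_*e^{\re\zeta}=|\beta\zeta+\rho_*|\to\infty$. This contradiction shows that $0<\rho_*<\beta$.

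Now (a) applies and gives $0<L_1<\beta L_2$ on $\mathcal M$. Thus $\mathcal M\neq\R$, and each finite endpoint is a zero of $L_1$. So $\mathcal M$ is a half-line, on which $L_2$ is unbounded. After an affine change and a rescaling of the factors, $\mathcal M=(0,\infty)$, $L_1=u$, $L_2=u+1$ and $\beta\ge1$. Then $r$ is a positive multiple of $1+(\beta-1)(u+1)$. This is type P with $\epsilon=1$.

\emph{Case 4: $C\propto L^3$.} If $r\propto L$, then $V\propto L^2$ and $\dot V\propto L$, which is type Q. Otherwise, (a) shows that $\mathcal M$ is a half-line ending at the zero of $L$. Normalize so that $\mathcal M=(0,\infty)$ and $L=u$. Since $r$ is positive on $\mathcal M$ and is not proportional to $u$, it equals $\kappa+\gamma u$ with $\kappa>0$ and $\gamma\ge0$. This is type P with $\epsilon=0$.
\end{IEEEproof}

Lemma~\ref{lem:alg} and Proposition~\ref{prop:pos} give the necessity in Theorem~\ref{thm:main} and the uniqueness of the BD. Sufficiency was shown in Sections~\ref{sec:Q} and~\ref{sec:P}, and uniqueness of the companion follows from \eqref{eq:crit}. Theorem~\ref{thm:main} is proved.

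\section{Applications}
\label{sec:app}

\subsection{Input Scaling and L\'evy Channels}

The first corollary treats the setting of \cite{DFP}. It also shows that the four known generators are instances of one formula.

\begin{corollary} \emph{(Input Scaling.)} Let $Y$ have mean $aX$, $a>0$, in a fixed steep family, and suppose that $(u\theta(u))''$ does not vanish on the range of means. Natural BDs exist, for $t=\log a$ or for $t=-\log a$, if and only if $V$ is quadratic or, up to reflection,
\[
V(u)=\frac{u^3}{\kappa+\gamma u},\qquad \kappa>0,\ \gamma\ge0 .
\]
In these cases $\frac{\mathrm d}{\mathrm dt}I(X;Y)=R_\phi(aX|Z)$, where $\phi(u)=\pm u\theta(u)$ for $t=\pm\log a$, with the sign that makes $\phi$ convex.
\end{corollary}
\begin{IEEEproof}
With $u=ax$, we have $a\,\partial_a\big(a^2/V(ax)\big)=a^2(u\theta)''$, where
\[
(u\theta)''=\frac2V+u\Big(\frac1V\Big)'=\frac{2V-uV'}{V^2}.
\]
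If $V$ is quadratic, then $2V-uV'$ is affine, so the model is of type Q. For type P, $1/V=r/C$ is in lowest terms and $(u\theta)''\propto1/C$. At a nonzero root of $C$, the term $u(1/V)'$ would have a pole of higher order than $1/C$. Hence $C\propto u^3$. Conversely, the stated $V$ gives $(u\theta)''=-\kappa/u^3$, which is type P.
\end{IEEEproof}

\begin{corollary} \emph{(L\'evy Channels.)} A steep model with $V_t=V/t$ has natural BDs if and only if it is an affine image of the Gaussian, Poisson, inverse Gaussian or generalized Poisson model. The natural BD is then the canonical one.
\end{corollary}
\begin{IEEEproof}
Here $\partial_t(1/V_t)=1/V$ and $\dot V_t\propto V$. Type Q therefore means that $V$ is affine, and type P means that $\gamma=0$.
\end{IEEEproof}

It is observed in \cite{JVW17} that the reconstruction used there reduces to a single estimate only for Gaussian and Poisson noise. Once a companion channel is allowed, exactly two more L\'evy channels have a relation that involves only the conditional mean of the input.

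\subsection{A Relation Without Degradation}

\begin{prop} \emph{(Hyperbolic Secant Noise.)} Let $\Omega=\R$, and let $Y_a$ have mean $aX$ in the family with $V=(1+u^2)/n$. For $0<a<b$, the channel $Y_b$ is less noisy than $Y_a$, but $Y_a$ is not a degraded version of $Y_b$.
\end{prop}
\begin{IEEEproof}
Let $U$ be a finite-valued random variable that is independent of the outputs given $X$. Since $I(U;Y)=I(X;Y)-I(X;Y|U)$, Table~\ref{tab} gives
\[
I(U;Y_b)-I(U;Y_a)=\int_a^b\big(R_\phi(sX|Z_s)-R_\phi(sX|Z_s,U)\big)\frac{\mathrm ds}s\ge0 .
\]

Suppose that a Markov kernel maps $Y_b$ to $Y_a$ for every input. Couple $S=nY_b$ and $S'=nY_a$ through this kernel at the input $0$. Their exponential family has cumulant function $-n\log\cos\theta$. Conditioning the likelihood ratio gives, almost surely,
\[
\log\E[e^{\theta S}|S']=\tau(\theta)S'+n\log\frac{\cos\tau(\theta)}{\cos\theta},\qquad
\tau(\theta)=\arctan(c\tan\theta),\quad c=\frac ab .
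\]
The first term is odd in $\theta$ and the second is even. Thus the second and fourth conditional central moments are constants, while the third equals $2c(1-c^2)S'$. Since $S'$ is unbounded, this contradicts the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Conclusion}

Natural Bregman divergences have been classified for scalar steep exponential families whose mean is the input. They exist for the quadratic families and for two first-passage classes, and both the loss and the companion channel are determined by the noise. For vector inputs, the finite-difference relation has been characterized completely. The vector analogue of Theorem~\ref{thm:main}, and the case of noise outside exponential families, are not settled here.

\appendix[Proof of Theorem~\ref{thm:vec}]

Theorem~\ref{thm:T} holds for inputs in $\R^d$, with the same proof, if $M_\phi$ is defined as $\mathcal TJ_\phi$. Let $H=H_{Y_1}$, so that $H_{Y_t}=H^t$. Then \eqref{eq:fd} is equivalent to
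\begin{equation}
vM_{\psi^*}=H^{-v}-1.\label{eq:masterd}
\end{equation}
Put $f=e^{-v\psi}$. With $u=\nabla\psi(\theta)$,
\begin{equation}
\nabla f=-vfu,\qquad \nabla^2f=-vf\,\big(V(u)-v\,uu^T\big).\label{eq:f}
\end{equation}

\emph{Sufficiency.} Suppose that $V-v\,uu^T$ is affine, and assume without loss of generality that $0\in\Theta$. By \eqref{eq:f}, the $(d+1)$-dimensional space spanned by $f,\partial_1f,\dots,\partial_df$ is invariant under differentiation. Let $D_j$ be the restriction of $\partial_j$ to this space, and let $\mathcal A$ be the commutative unital algebra generated by the $D_j$. An element of $\mathcal A$ that annihilates $f$ also annihilates its derivatives, and so is zero. Hence $1,D_1,\dots,D_d$ is a basis of $\mathcal A$.

Define $\tau(b)=(bf)(0)$ for $b\in\mathcal A$. Then $\tau(b\,e^{\theta\cdot D})=(bf)(\theta)$, so the bilinear form $\tau(bb')$ is nondegenerate. Set
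\[
L(u)=\exp\big(\theta\cdot D+v\psi(\theta)\big)\in\mathcal A,
\]
and let $\log L$ denote the exponent. We have $\tau(L)=1$ and $\tau(D_jL)=-vu_j$. By nondegeneracy, $L$ is affine in $u$. Furthermore,
\[
\tau(L\log L)=-v\,\theta\cdot u+v\psi(\theta)=-v\psi^*(u),\qquad
\tau(\G(L))=f(\av\theta)\,e^{v\av{\psi(\theta)}}=H^{-v}.
\]

The identity $\mathcal TJ_{L\log L}=\av L-\G(L)$ holds in $\mathcal A$. Indeed, for nearby atoms, \eqref{eq:TL} shows that both sides equal $L(u_1)$ times the same convergent power series in the commuting elements $L(u_i)L(u_1)^{-1}-1$. Both sides are real-analytic on the connected set $\Omega^k$, so they agree everywhere. Applying $\tau$ gives \eqref{eq:masterd}.

\emph{Necessity.} Take nearby inputs $u_0,u_1,u_2$ with parameters $\theta_0,\theta_1,\theta_2$, and let
\[
K=\exp\big(\psi(\theta_1+\theta_2-\theta_0)-\psi(\theta_1)-\psi(\theta_2)+\psi(\theta_0)\big).
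\]
For the channel $Y_t$ we have $\int w_{u_1}w_{u_2}/w_{u_0}=K^t<\infty$. Extend \eqref{eq:fd} homogeneously to the weights $(1,p_1,p_2)$, apply $\partial_{p_1}\partial_{p_2}$, and let $p_1,p_2\downarrow0$. By dominated convergence, $I(X;Y_t)$ contributes $1-K^t$, and $R_{\psi^*}(X|Y_t)$ contributes $-K^t(u_1-u_0)^TV(u_0)^{-1}(u_2-u_0)$. Therefore
\[
\frac{f(\theta_1+\theta_2-\theta_0)\,f(\theta_0)}{f(\theta_1)\,f(\theta_2)}=K^{-v}=1-v\,(u_1-u_0)^TV(u_0)^{-1}(u_2-u_0).
\]
This is the kernel identity familiar from the orthogonal polynomials of quadratic families \cite{Morris}. It shows that $f(\theta_1+s)/f(\theta_1)$ is affine in $u_1$ for every small $s$. Differentiating twice at $s=0$ and using \eqref{eq:f}, we find that $V-v\,uu^T$ is affine near $u_0$. By analyticity it is affine throughout the mean domain. \hfill$\blacksquare$

\end{document}
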